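\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{bm,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\bm 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}

\begin{document}
\title{Wall balance and cooperation thresholds on weighted paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unequal contacts can help a costly trait spread even when the whole population competes to reproduce. Chowdhury determined the extent of this effect on paths, for Birth--death updating with symmetric contact weights, averaged donation payoffs and weak selection. On every network with at least six sites and a spanning path, the critical benefit--cost ratio has infimum one over all weightings, whether mutants are placed uniformly or arise at births. On the five-site path the infimum is seven for uniform placement, and cooperators arising at births are never favored at first order. Shorter paths give no first-order advantage under either rule. The original proof handles five sites through computer-generated polynomials with more than seven hundred terms, and it reaches the infima by singular perturbation. We prove the whole classification by hand, using a balance equation for the walls that separate the two traits. On five sites, a positive benefit response fixes the direction of the wall current through the middle site, and both five-site bounds follow from this current in a few lines. The infima follow by continuity from two explicit copying kernels.
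\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Copying changes a population only where unlike individuals meet. The fate of a cooperator is therefore decided at the boundary of its lineage, where the cost of helping is weighed against the help received from behind. On a path this boundary consists of at most two walls, each an edge between opposite traits. The contact weights determine where the walls linger and which side earns more while they do. We show that a count of wall arrivals and departures is enough to find the lowest benefit--cost ratio at which a weighted path can favor cooperation under weak selection.

The update rule is Birth--death, in which a parent is selected from the entire population and its offspring displaces a neighbor. With averaged donation payoffs and weak selection, this rule opposes cooperation on regular graphs~\cite{Ohtsuki2006,Taylor2007} and on all weighted graphs whose sites have equal total weight~\cite{ALN2019}. The response of any one weighted graph can be computed from a linear system for neutral pair correlations~\cite{Allen2017,McAvoyAllen2021}. Whether some weighted graph reverses the conclusion was left open by Allen, Lippner and Nowak~\cite{ALN2019}.

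Chowdhury answered this question and classified all paths~\cite[Proposition~4]{Chowdhury2026}. The result covers mutants placed uniformly and mutants arising in newborn offspring. No weighting of a path with at most four sites favors cooperation at first order in selection. Five sites allow thresholds down to seven under uniform placement and allow no advantage under the other rule. From six sites onward the thresholds approach one under both rules, on the path and on every graph that it spans.

That proof obtains its small-path bounds by solving the pair system symbolically. Four sites lead to explicit rational functions. Five sites with uniform placement lead to two polynomials with 736 monomials each, controlled by a spanning-forest expansion, a grading and a computer check of coefficient signs. Mutation at births requires two more polynomials, with 728 and 726 terms. The matching constructions eliminate fast configurations and estimate the remainders relative to a response that can itself tend to zero. A sequel on the least contact contrast needed for invasion takes the classification as an input and also uses computer-assisted sign arguments~\cite{ChowdhuryCost}. We know of no other proof.

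Here the pair system is never solved at general weights. We keep its equations for adjacent sites, which balance the flow of walls, and bound the remaining correlations by positivity and by one holding time. One quantity $d$, essentially the flow of walls toward an end of the path, bounds the benefit collected on the two contacts at that end. The balance on each of these contacts gives an upper bound for $d$. The first bound settles four sites and, on five sites, determines the direction of the current through the middle. The second then yields both the constant seven and the exclusion for mutation at births. For the constructions we set the unwanted copying probabilities to zero while keeping consensus reachable, so that continuity takes the place of the remainder estimates.

Several ingredients come from earlier work. The first-order response formula is standard~\cite{Chen2013,Allen2017,McAvoyAllen2021}, as is the weighting of sites by inverse strength~\cite{Antal2006,Maciejewski2014}. Walls have long been used to describe one-dimensional spin and voter models~\cite{Glauber1963,Liggett1985} and evolutionary games~\cite{OhtsukiNowak2006,Lanchier2013}. The classification itself, the protected-site designs and their zero-leakage limits, the barrier at one and the addition of weak contacts are due to Ref.~\cite{Chowdhury2026}. Our contribution is the balance argument that bounds the short paths and evaluates the limiting designs. Every step is proved below from elementary facts about finite Markov chains.

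Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:response} derives the wall balance. Section~\ref{sec:classification} states the classification as Proposition~\ref{prop:main} and proves it. Section~\ref{sec:discussion} describes the reach of the method. The Appendix derives the response formula and the barrier at one.

\section{The game and the two introduction rules}\label{sec:model}
A \emph{support} is a connected graph without loops on $N\ge2$ sites, and $P_N$ is the path with sites numbered in order. A \emph{weighting} assigns $w_{ij}=w_{ji}>0$ to every edge and zero to all other pairs. It determines
\begin{equation}
\begin{gathered}
 s_i=\sum_jw_{ij},\qquad P_{ij}=\frac{w_{ij}}{s_i},\\
 \vartheta_i=\sum_kP_{ki},\qquad \gamma_{ij}=\frac{w_{ij}}{s_is_j},
\end{gathered}
\end{equation}
which are the strengths, copying kernel, overwrite rates and conductances.

In a configuration $n\in\{0,1\}^N$, site $i$ cooperates if $n_i=1$. With cost $c>0$ and benefit $b\ge0$, its payoff and fecundity are
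\begin{equation}
 f_i=-cn_i+b(Pn)_i,\qquad F_i=\phi(\delta f_i),
\end{equation}
where $\phi(0)=\phi'(0)=1$. We consider only selection strengths $\delta\ge0$ that keep all fecundities positive. A parent $i$ is drawn in proportion to $F_i$ and overwrites site $j$ with probability $P_{ij}$, giving the configuration $n^{j\leftarrow i}$. Normalizing by the total fecundity affects only the clock, so fixation probabilities can be computed from the generator
\begin{equation}
 (\mathcal A_\delta g)(n)=\sum_{i,j}F_iP_{ij}\,[g(n^{j\leftarrow i})-g(n)].
\end{equation}
The consensus states $\bm0$ and $\one$ are absorbing, and all other configurations are called mixed.

The mutant appears at site $i$ with probability $m_i/N$. \emph{Uniform introduction} has $m_i=1$. \emph{Birth-associated introduction}, also known as temperature initialization~\cite{Adlam2015}, has $m_i=\vartheta_i$. Write $h_\delta(n)$ for the probability of absorption at $\one$, and $e_i$ for the configuration whose only cooperator is at $i$. A cooperative mutant and a defecting mutant fix with probabilities
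\begin{equation}
\begin{aligned}
 \rho_C&=\frac1N\sum_im_ih_\delta(e_i),\\
 \rho_D&=\frac1N\sum_im_i[1-h_\delta(\one-e_i)].
\end{aligned}
\label{eq:rho}
\end{equation}
Weak selection favors cooperation when $\mathcal S=\partial_\delta(\rho_C-\rho_D)|_{\delta=0}$ is positive.

\section{Exact response and wall balance}\label{sec:response}
The response $\mathcal S$ is a combination of occupation times of the neutral process. We define these times for a class of kernels that includes the limits needed later, and then specialize to paths.

\subsection{Occupation times and the threshold}
Call a stochastic matrix $P$ with zero diagonal \emph{rooted} if some site can reach every other site by steps $i\to j$ with $P_{ij}>0$. The kernel of every weighting is rooted. Since the root can spread its trait to all sites, consensus is reachable from every configuration. The restriction $M_0$ of $\mathcal A_0$ to mixed configurations is therefore invertible. For a function $g$ that vanishes at both consensus states, put
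\begin{equation}
\begin{aligned}
 \langle g\rangle&=\sum_im_i\,\E_{e_i}\!\int_0^\infty g(n(t))\,dt\\
 &=\sum_im_i\,[(-M_0)^{-1}g](e_i),
\end{aligned}
\end{equation}
where the expectation is taken at $\delta=0$. The first form shows that $\langle g\rangle\ge0$ when $g\ge0$. The second shows that, under either introduction rule, $\langle g\rangle$ \emph{is continuous on the set of rooted kernels}. It also gives
\begin{equation}
 \langle-\mathcal A_0g\rangle=\sum_im_i\,g(e_i).
 \label{eq:balance}
\end{equation}

The cost and benefit associated with a pair of sites are
\begin{equation}
\begin{aligned}
 D_{ij}&=\langle(n_i-n_j)^2\rangle,\\
 B_{ij}&=\langle(n_i-n_j)[(Pn)_i-(Pn)_j]\rangle .
\end{aligned}
\end{equation}
Taking $g=(n_i-n_j)^2$ in Eq.~\eqref{eq:balance} gives, for $i\ne j$,
\begin{equation}
 (\vartheta_i+\vartheta_j)D_{ij}=m_i+m_j+\sum_k(P_{ki}D_{kj}+P_{kj}D_{ik}).
 \label{eq:pair}
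\end{equation}
Thus every weighting has $D_{ij}>0$ under both rules, and $D_{ij}\ge1$ under birth-associated introduction. For a weighting, set
\begin{equation}
 K=\sum_{i<j}\gamma_{ij}D_{ij},\quad
 J=\sum_{i<j}\gamma_{ij}B_{ij},\quad
 Z=\sum_i\frac1{s_i}.
\end{equation}
These agree with the quantities $K$, $J$ and $Z$ of Ref.~\cite{Chowdhury2026}.

\begin{proposition}[Response and barrier]\label{prop:response}
For every weighting and either introduction rule, $\rho_C=\rho_D$ at $\delta=0$ and
\begin{equation}
 \mathcal S=\frac2{NZ}(bJ-cK),\qquad K>0,\qquad J<K.
 \label{eq:criterion}
\end{equation}
If $\phi$ is strictly increasing and $b\le c$, then $\rho_C<\rho_D$ at every $\delta>0$ for which the fecundities are positive.
\end{proposition}
These facts are known~\cite{Allen2017,McAvoyAllen2021,Chowdhury2026}, and the Appendix includes their short proof. A weighting with $J>0$ is a \emph{promoter}. It favors cooperation at weak selection exactly when $b/c$ exceeds its threshold $R=K/J>1$. We write $R_*$ for the infimum of $R$ over the promoters on a support, with $R_*=+\infty$ if there are none.

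\subsection{Walls on a path}
Now let $P$ be a rooted nearest-neighbor kernel, so that $P_{ij}=0$ unless $|i-j|=1$. Edge $k$ joins sites $k$ and $k+1$ and carries a \emph{wall} when their traits differ. Abbreviate $D_{k,k+1}$, $B_{k,k+1}$ and $\gamma_{k,k+1}$ to $D_k$, $B_k$ and $\gamma_k$. For an interior site $k$, let
\begin{equation}
 T_k=\langle\ind{n_{k-1}\ne n_k\ne n_{k+1}}\rangle
\end{equation}
be the time that it spends between two walls, where $\mathbb I$ denotes an indicator. Then $0\le T_k\le\min(D_{k-1},D_k)$.

Sites $k-1$ and $k+1$ differ when exactly one wall lies between them, so $D_{k-1,k+1}=D_{k-1}+D_k-2T_k$. For adjacent sites, Eq.~\eqref{eq:pair} therefore becomes the \emph{wall balance}
\begin{multline}
 (P_{k,k+1}+P_{k+1,k})D_k=m_k+m_{k+1}\\
 +P_{k-1,k}(D_{k-1}-2T_k)\\
 +P_{k+2,k+1}(D_{k+1}-2T_{k+1}).
 \label{eq:wall}
\end{multline}
Terms that involve a site outside the path are omitted, here and below. The left side counts departures from edge $k$. The right side counts initial walls and arrivals, less the walls lost in annihilations.

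The benefit depends on the same times. If $n_k=1$ and $n_{k+1}=0$, then
\begin{align*}
 (Pn)_k&=1-P_{k,k+1}-P_{k,k-1}\ind{n_{k-1}\ne n_k},\\
 (Pn)_{k+1}&=P_{k+1,k}+P_{k+1,k+2}\ind{n_{k+1}\ne n_{k+2}}.
\end{align*}
The function that defines $B_k$ is unchanged when the two traits are exchanged, and hence
\begin{multline}
 B_k=(1-P_{k,k+1}-P_{k+1,k})D_k\\
 -P_{k,k-1}T_k-P_{k+1,k+2}T_{k+1}.
 \label{eq:benefit}
\end{multline}

\subsection{The two contacts at an end}
For $N\ge4$ write
\begin{equation}
 x=P_{23},\qquad p=P_{32},\qquad y=P_{43},
\end{equation}
and let a bar denote the complement, so that $\bar x=1-x=P_{21}$ and $\bar p=P_{34}$. For a weighting, $\gamma_1=1/s_2$ and $\gamma_2=p\gamma_1$. The first two edges thus contribute $\gamma_1(D_1+pD_2)$ to $K$ and $\gamma_1(B_1+pB_2)$ to $J$. We control these contributions through
\begin{equation}
 d=pD_2-D_1-pT_2,\qquad I=xD_2-yD_3.
 \label{eq:d}
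\end{equation}
Apart from the term $pT_2$, the quantity $d$ is the net flow of walls across site 2 toward the end of the path. The current $I$ is their net flow across site 3 away from that end.

\begin{proposition}[Balance at an end]\label{prop:end}
For a rooted nearest-neighbor kernel on $N\ge4$ sites and either introduction rule,
\begin{gather}
 B_1+pB_2=\bar xd-p^2D_2-xT_2-p\bar pT_3,\label{eq:end-benefit}\\
 2d=pD_2-m_1-m_2-xD_1,\label{eq:first}\\
 d\le m_3-I.\label{eq:second}
\end{gather}
Equality holds in Eq.~\eqref{eq:second} if $x=y=0$.
\end{proposition}
\begin{proof}
Since $P_{12}=1$, Eqs.~\eqref{eq:benefit} and \eqref{eq:wall} on the first two edges read
\begin{align*}
 B_1&=-\bar xD_1-xT_2,\\
 B_2&=(\bar x-p)D_2-\bar xT_2-\bar pT_3,\\
 (2-x)D_1&=m_1+m_2+p(D_2-2T_2),\\
 (x+p)D_2&=m_2+m_3+D_1-2T_2+y(D_3-2T_3).
\end{align*}
The first two lines give Eq.~\eqref{eq:end-benefit}, and the third is Eq.~\eqref{eq:first}. The fourth rearranges to
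\begin{equation*}
 d=m_3-I-2yT_3-[(2+p)T_2-m_2].
\end{equation*}
A lone cooperator at site 2 reproduces at rate one and is overwritten at rate $1+p$. Its initial holding time contributes $m_2/(2+p)$ to $T_2$, so the bracket is nonnegative. This proves Eq.~\eqref{eq:second}.

If $x=y=0$, site 3 never changes. A copy onto site 1 or 2 leaves that site in agreement with a neighbor, so the pattern $n_1\ne n_2\ne n_3$ is never created. Only the initial holding time then contributes to $T_2$, and the bracket vanishes.
\end{proof}

\section{Which paths favor cooperation}\label{sec:classification}
We first use Proposition~\ref{prop:end} to bound every weighting of the short paths. Two limiting kernels then show that the bounds seven and one are sharp.

\subsection{The classification and the shortest paths}\label{sec:short}
For $N\le3$ every edge contains an end site. Hence $P_{k,k+1}+P_{k+1,k}>1$ for every weighting, and Eq.~\eqref{eq:benefit} gives $J<0$.

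For $N=4$ the conductances satisfy $\gamma_2=p\gamma_1=x\gamma_3$, and $B_3=-\bar pD_3-pT_3$. Dropping the nonpositive terms $-xT_2$ from $B_1$ and $-pT_3$ from $B_3$ gives
\begin{multline*}
 \frac J{\gamma_2}\le(1-x-p)D_2\\
 -\bar x\Bigl(\frac{D_1}p+T_2\Bigr)-\bar p\Bigl(\frac{D_3}x+T_3\Bigr).
\end{multline*}
By Eq.~\eqref{eq:first} we have $2d<pD_2$, which says that $D_1/p+T_2>D_2/2$. Reflecting the path gives $D_3/x+T_3>D_2/2$. Therefore
\begin{equation}
 J<-\tfrac12(x+p)\gamma_2D_2<0.
\end{equation}
These exclusions are the first cases of the full result.

\begin{proposition}[Chowdhury's classification~\cite{Chowdhury2026}]\label{prop:main}
In the model of Sec.~\ref{sec:model}, uniform introduction gives
\begin{equation}
 R_*(P_N)=\begin{cases}
 +\infty,&2\le N\le4,\\
 7,&N=5,\\
 1,&N\ge6,
 \end{cases}
\end{equation}
and birth-associated introduction gives
\begin{equation}
 R_*(P_N)=\begin{cases}
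 +\infty,&2\le N\le5,\\
 1,&N\ge6.
 \end{cases}
\end{equation}
Under both rules, $R_*=1$ on every support that has at least six sites and a path through all of them. No weighting attains any of these finite infima.
\end{proposition}
\begin{proof}
The cases $N\le4$ were settled above. For $N=5$, Proposition~\ref{prop:five} excludes birth-associated promoters and gives $R>7$ for uniform ones, and Sec.~\ref{sec:seven} approaches seven. For $N\ge6$, Proposition~\ref{prop:response} gives $R>1$, and Sec.~\ref{sec:one} approaches one on every support with a spanning path. Both lower bounds are strict, so neither infimum is attained.
\end{proof}

\subsection{The current through the middle of five sites}\label{sec:five}
Scale a weighting of $P_5$ so that $s_3=1$. Its consecutive weights and conductances are then
\begin{equation}
 w=\Bigl(\frac{p\bar x}x,\,p,\,\bar p,\,\frac{\bar p\bar y}y\Bigr),\qquad
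 \gamma=\Bigl(\frac xp,\,x,\,y,\,\frac y{\bar p}\Bigr),
 \label{eq:five-weights}
\end{equation}
and every $(x,p,y)\in(0,1)^3$ occurs. Reflection exchanges $x$ with $y$, $p$ with $\bar p$, and $D_2$ with $D_3$. The path consists of two ends joined at site 3, and Proposition~\ref{prop:end} applies to each of them.

\begin{proposition}[Five-site bounds]\label{prop:five}
Every weighting of $P_5$ has $J<0$ under birth-associated introduction and $K>7J$ under uniform introduction.
\end{proposition}
\begin{proof}
Split $J=J_L+J_R$, where $J_L=\gamma_1B_1+\gamma_2B_2$. By Eq.~\eqref{eq:end-benefit},
\begin{equation}
 J_L\le\gamma_1(\bar xd-p^2D_2).
 \label{eq:JL}
\end{equation}
Insert $\gamma_1=x/p$ and the bound $2d\le pD_2-m_1-m_2$ from Eq.~\eqref{eq:first}. The result and its reflection are
\begin{equation}
\begin{aligned}
 2J_L&\le(1-2p)\,xD_2-x\lambda_L,\\
 2J_R&\le(2p-1)\,yD_3-y\lambda_R,
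\end{aligned}
\label{eq:halves}
\end{equation}
with the positive coefficients
\begin{equation*}
\begin{aligned}
 \lambda_L&=xD_2+\bar x\,(m_1+m_2)/p,\\
 \lambda_R&=yD_3+\bar y\,(m_4+m_5)/\bar p.
\end{aligned}
\end{equation*}

Both claims hold if $J<0$, so suppose that $J\ge0$. Orient the path so that $p\le1/2$. Then $J_R<0$ by Eq.~\eqref{eq:halves}. Hence $J_L>J\ge0$, and Eq.~\eqref{eq:JL} forces $d>0$. Adding the two lines of Eq.~\eqref{eq:halves} gives
\begin{equation*}
 (1-2p)\,I\ge x\lambda_L+y\lambda_R>0.
\end{equation*}
Since $0\le1-2p<1$, the current satisfies $I>x\lambda_L+y\lambda_R$. Equation~\eqref{eq:second} now yields
\begin{equation}
 0<d<m_3-x\lambda_L-y\lambda_R.
 \label{eq:key}
\end{equation}

Under birth-associated introduction, $D_2\ge1$ and $m_2=1+p>p$. Thus $\lambda_L\ge x+\bar x=1$, and likewise $\lambda_R\ge1$. But $m_3=x+y$, so Eq.~\eqref{eq:key} is impossible. This proves $J<0$.

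Under uniform introduction, Eq.~\eqref{eq:key} gives $0<d<1$. Equation~\eqref{eq:first} then gives $pD_2\ge2d+2>4d$. Also $T_2\le D_1<pD_2$, because $d>0$. By the definition of $d$,
\begin{equation*}
 D_1+pD_2=2pD_2-d-pT_2>7d-p^2D_2.
\end{equation*}
Comparison with Eq.~\eqref{eq:JL} gives
\begin{equation*}
 K>\gamma_1(7d-p^2D_2)\ge7J_L>7J.\qedhere
\end{equation*}
\end{proof}

\subsection{One protected site and threshold seven}\label{sec:seven}
The last estimate is nearly exact when $x$ and $p$ are small, $d$ is close to one and the right half of the path contributes little. To realize this, use uniform introduction, fix $0<p<1/8$, and consider the kernel with $x=y=0$. It is rooted at site 3.

Equality in Eq.~\eqref{eq:second} gives $d=1$. Equation~\eqref{eq:first} then gives $pD_2=4$, and reflection gives $\bar pD_3=4$. Using Eqs.~\eqref{eq:d} and \eqref{eq:end-benefit} with $T_3\le D_3$, we obtain
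\begin{equation}
\begin{aligned}
 D_1+pD_2&=7-pT_2\le7,\\
 B_1+pB_2&=1-4p-p\bar pT_3\ge1-8p.
\end{aligned}
\label{eq:seven}
\end{equation}

Now take the weights~\eqref{eq:five-weights} with $y=x^2$ and let $x\to0$. By continuity, every $D_k$ and $B_k$ tends to its finite value at the limiting kernel, while $\gamma_3/\gamma_1$ and $\gamma_4/\gamma_1$ tend to zero. Hence $K/\gamma_1$ and $J/\gamma_1$ converge to the two quantities in Eq.~\eqref{eq:seven}. These weightings are eventually promoters, and $R_*(P_5)\le7/(1-8p)$. Letting $p\to0$ gives $R_*(P_5)\le7$.

\subsection{Two protected sites and threshold one}\label{sec:one}
Let $N\ge6$, fix $0<\epsilon<1/6$, and use either introduction rule. Give $P_N$ the consecutive weights
\begin{equation}
 (L,\ 1-\epsilon,\ \epsilon,\ 1-\epsilon,\ L,\ L^2,\ \ldots,\ L^{N-5}).
 \label{eq:long-weights}
\end{equation}
Then $\gamma_3=\epsilon$. For $L\ge1$, every other edge has an endpoint of strength at least $L$, so its conductance is at most $1/L$. As $L\to\infty$, the kernel converges to the one whose nonzero entries are
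\begin{equation}
\begin{gathered}
 P_{34}=P_{43}=\epsilon,\qquad P_{32}=P_{45}=1-\epsilon,\\
 P_{12}=P_{21}=P_{N,N-1}=1,\\
 P_{k,k+1}=1\quad(5\le k<N).
\end{gathered}
\label{eq:limit-kernel}
\end{equation}
This kernel is rooted at site 3. By continuity, $K\to\epsilon D_3$ and $J\to\epsilon B_3$, where from now on all occupation times refer to the kernel~\eqref{eq:limit-kernel}.

Sites 3 and 4 are overwritten only by each other. Their masses $m_3=m_4$ equal one under uniform introduction and $\epsilon$ under birth-associated introduction. Equations~\eqref{eq:wall} and \eqref{eq:benefit} give
\begin{equation}
\begin{gathered}
 2\epsilon D_3=m_3+m_4>0,\\
 B_3=(1-2\epsilon)D_3-(1-\epsilon)(T_3+T_4).
\end{gathered}
\label{eq:bridge}
\end{equation}
To bound $T_3$, apply Eq.~\eqref{eq:balance} to
\begin{equation*}
 g=\ind{n_3\ne n_4}\bigl(\ind{n_1\ne n_3}+\ind{n_2\ne n_3}\bigr).
\end{equation*}
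The copies $1\to2$ and $2\to1$ have equal rates and change $g$ by opposite amounts. A copy between sites 3 and 4 sends $g$ to zero. The copy $3\to2$ lowers $g$ by $\ind{n_2\ne n_3\ne n_4}$, and no other copy affects it. Thus
\begin{equation*}
 -\mathcal A_0g\ge(1-\epsilon)\,\ind{n_2\ne n_3\ne n_4}.
\end{equation*}
Since $g(e_3)=2$ and $g(e_i)=0$ for $i\ne3$, we obtain $(1-\epsilon)T_3\le2m_3$.

For $N=6$, reflection gives $(1-\epsilon)T_4\le2m_4$. For $N>6$, site 5 is overwritten only by site 4, and the same argument with $g=\ind{n_3\ne n_4\ne n_5}$ gives $(1-\epsilon)T_4\le m_4$. In both cases Eq.~\eqref{eq:bridge} yields
\begin{equation}
 B_3\ge(1-2\epsilon)D_3-2(m_3+m_4)=(1-6\epsilon)D_3.
 \label{eq:six}
\end{equation}
The weightings~\eqref{eq:long-weights} are therefore promoters for large $L$, and $R_*(P_N)\le1/(1-6\epsilon)$. Letting $\epsilon\to0$ gives $R_*(P_N)\le1$ under both rules.

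Finally, suppose that a support $G$ on $N\ge6$ sites has a spanning path. Fix a promoter on that path and give every other edge of $G$ the weight $\eta>0$. As $\eta\to0$, the kernel and conductances converge to those of the path, and so do $K$ and $J$. Hence $R_*(G)\le R_*(P_N)\le1$, which completes the proof of Proposition~\ref{prop:main}.

\section{Discussion}\label{sec:discussion}
The two five-site results have a common cause. A positive benefit requires a flow of walls toward one end of the path, and it also requires the current through the middle site to point away from that end. Equation~\eqref{eq:key} shows that introductions at the middle site must supply both flows. Births deliver only the mass $x+y$ there, which is too little for the current alone. Uniform placement delivers unit mass, so $d$ stays below one. In the extremal limit the benefit is $d=1$, while the two contacts at that end cost $D_1=3$ and $pD_2=4$. Their sum is the threshold seven.

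The constructions need no singular perturbation because the slow copying probability, $p$ or $\epsilon$, is held fixed while leakage into the protected sites is removed. Consensus remains reachable and all occupation times stay finite. The slow probability tends to zero only afterward, in an explicit inequality. The introduction masses cancel in Eq.~\eqref{eq:six}, so one calculation serves both rules. For $N=6$, the coefficient six in that bound agrees with the first correction found in Ref.~\cite{Chowdhury2026}.

The symbolic solutions contain information that our inequalities discard. Reference~\cite{Chowdhury2026} also obtains monotonicity in the outer weights of $P_5$, the best threshold at each ratio of its inner weights, bounds for small supports with cycles or branches, and fixation limits at finite selection. Those results are separate from Proposition~\ref{prop:main} and are not reproved here. Our small-path bounds start from an end site, and we do not know whether the bounds three and $3/2$ found there for the four- and five-site cycles have equally short proofs.

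\appendix*
\section{The response formula and the barrier}
\begin{proof}[Proof of Proposition~\ref{prop:response}]
Let $\Phi(n)=Z^{-1}\sum_in_i/s_i$. Since $P_{ij}/s_j=\gamma_{ij}$ is symmetric, pairing the two copying directions on each edge gives
\begin{equation}
 \mathcal A_\delta\Phi=\frac1Z\sum_{i<j}\gamma_{ij}(F_i-F_j)(n_i-n_j).
 \label{eq:drift}
\end{equation}
The function $h_\delta$ satisfies $\mathcal A_\delta h_\delta=0$ and agrees with $\Phi$ at both consensus states. With $M_\delta$ the restriction of $\mathcal A_\delta$ to mixed configurations, it follows that
\begin{equation}
 h_\delta-\Phi=(-M_\delta)^{-1}\mathcal A_\delta\Phi .
 \label{eq:green}
\end{equation}
At $\delta=0$ the right side vanishes. Thus $h_0=\Phi$, and $\rho_C=\rho_D$ because $\Phi(\one-n)=1-\Phi(n)$.

As $\delta\to0$ we have $M_\delta\to M_0$ and $\mathcal A_\delta\Phi=\delta\psi/Z+o(\delta)$, where
\begin{equation*}
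 \psi=\sum_{i<j}\gamma_{ij}(f_i-f_j)(n_i-n_j),\qquad
 \langle\psi\rangle=bJ-cK.
\end{equation*}
Hence $\partial_\delta h_\delta|_0=(-M_0)^{-1}\psi/Z$. Both $\psi$ and the neutral process are invariant under $n\mapsto\one-n$, so this derivative has the same value at $e_i$ and at $\one-e_i$. Equation~\eqref{eq:rho} now gives $\mathcal S=2\langle\psi\rangle/(NZ)$.

On an edge with $n_i=1$ and $n_j=0$,
\begin{equation}
 (Pn)_i-(Pn)_j\le1-P_{ij}-P_{ji}<1.
 \label{eq:edge}
\end{equation}
The bound is symmetric in $i$ and $j$, so $B_{ij}\le(1-P_{ij}-P_{ji})D_{ij}$ on every edge. Since $D_{ij}>0$, we conclude that $K>0$ and $J<K$.

If $b\le c$, Eq.~\eqref{eq:edge} also gives $f_i<f_j$ on every edge with $n_i=1$ and $n_j=0$. For strictly increasing $\phi$ and $\delta>0$, the drift~\eqref{eq:drift} is then negative on all mixed configurations. The entries of $(-M_\delta)^{-1}$ are expected occupation times, which are nonnegative and positive on the diagonal. Equation~\eqref{eq:green} gives $h_\delta<\Phi$ on mixed configurations, and therefore $\rho_C<N^{-1}\sum_im_i\Phi(e_i)<\rho_D$.
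\end{proof}

\end{document}
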